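# The LoRA Ceiling in Iterative LLM-Based Architecture Search: A Closed-Form Trade-off Between Rank, Elite Concentration and Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Adhikari, Timofte and Ignatov attribute the plateau of iterative LLM-based architecture search to a LoRA expressiveness ceiling, and leave its value open. We determine the worst-case ceiling for a generator that chooses among $V$ edits in each of many contexts. A fraction $\rho$ of the edits is elite in each context, and fine-tuning adds a rank-$r$ matrix to uniform logits. Rank alone imposes no ceiling, since rank two reaches elite concentration arbitrarily close to 1 by collapsing. We prove four results.

1. If no edit may have probability above $1/k$, then for all $2\le r=o(V)$ the ceiling $C^*$, capped at 1, is given asymptotically by
$$k\cdot\mathrm{kl}(C^*\|\rho)=\log\binom{V}{\lfloor r/2\rfloor}.$$
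A construction attains this value on every instance, and no adapter exceeds it on random instances.
2. On those instances, $N$ samples per context yield at most $\rho N+O(r\log V)$ distinct elite architectures on average.
3. The novelty-filtered loop with exact fine-tuning ends between $\rho+\Omega(r/V)$ and $\rho+O(r\log V/V)$. Quality-monotone projection therefore needs rank $\Omega(V/\log V)$.
4. For multi-token diffs of given entropy, no adapter of rank $V^{o(1)}$ has a better valid-rate exponent than an untrained model writing a shorter diff.

## 1 Introduction

Recent neural architecture search (NAS) systems let a large language model propose edits to baseline programs, keep the proposals that are good and new, and fine-tune a low-rank adapter on them [2, 3]. Adhikari, Timofte and Ignatov [1] analyse this loop as a parametric Cross-Entropy (CE) method. They state a geometric rate for the elite concentration when the model family is unrestricted. Separately, they bound the largest probability of any one architecture, to exclude mode collapse. For LoRA they expect a ceiling that depends on the rank, but do not derive it.

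Several questions follow. *How high is the ceiling? How far can the concentration and non-collapse guarantees be strengthened together? Where does the loop itself end, and what rank makes its projection step quality-monotone?*

We address these questions for rank-$r$ changes of the logits. Our main contribution is an asymptotically exact formula for the ceiling. It rests on two facts. A rank-$r$ generator can favour only sets of edits that a hyperplane cuts off from one fixed point set in $\mathbb R^r$. Small sets of this kind number roughly $\binom V{\lfloor r/2\rfloor}$ at most, so an adapter can do no better than pick the richest of that many.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the ceiling and its consequences for the loop. Section 5 treats multi-token diffs, Section 6 evaluates the formula, and Section 7 discusses scope. Appendix A contains all proofs.

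## 2 Related Work

**Iterative LLM-NAS.** The level of the ceiling and the minimum rank for quality-monotone projection are both left open in [1, Remark 1 and Appendix B]. Banayeeanzade et al. [4] relate validity–diversity trade-offs to valid and invalid tokens being interleaved in a model's ranking. Our results show when low rank forces such interleaving.

**LoRA and the Softmax Bottleneck.** Expressiveness results for LoRA measure the error in approximating a prescribed target [5, 6]. The same holds for the softmax bottleneck [7] and for the bounds of Basri and Jacobs [8] on matching the largest probabilities. Zucchet, Lee and Linderman [9] determine, up to logarithmic factors, how many prescribed top-$k$ sets a linear softmax model can store, using sign-pattern counting. In search, any large and mostly elite set will do, so these lower bounds do not settle our problem.

**Embedding Dimension.** The closest results concern top-$k$ retrieval [10]. Realising every set of at most $k$ items takes dimension exactly $\min(2k,V-1)$ [11]. The moment-curve construction behind this is classical and appears in work on sign rank [12]. Realising them with optimal margin takes dimension $\Theta(k\log(V/k))$ [13].

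In our setting, [11] gives $k=\lfloor r/2\rfloor$ elite edits per context. We increase this by the unbounded factor $\log(V/r)/\log(1/\rho)$, prove that the resulting constant is optimal, and find the whole curve when errors are allowed. Counting all halfspaces would give $\log\binom Vr$ in the formula, which is asymptotically too large by a factor of at least two.

**Tools.** We use the Upper Bound Theorem [14], Clarkson–Shor sampling [15], and Warren's theorem [16] in the manner of Goodman and Pollack [17]. Our construction combines the moment curve with the idea behind the Erdős–Rényi law of large numbers [18]. The square-root step in Theorem 5 is the standard Hellinger argument for maximum likelihood [19].

## 3 Mathematical Framework

Logarithms are natural and $\mathrm{kl}$ is binary relative entropy. Throughout, $V\ge11$, $2\le r<V$, and $\rho\in(0,1)$ is fixed with $\rho V$ an integer. Put
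$$j=\lfloor r/2\rfloor,\qquad B=\log\binom Vj,\qquad D=r\log V .$$

### 3.1 Instances and Adapters

**Definition 1 (Instance).** An instance has $n$ contexts, such as baseline programs, and $V$ edits. Each context $x$ has an elite set $E_x\subseteq[V]$ of size $\rho V$. An architecture is a pair $(x,y)$, of quality $\mathbf 1[y\in E_x]$. Contexts are drawn uniformly, and $\mathbb E_x$ denotes the average over them.

We take distinct pairs to be mutually novel, so the novelty filter rejects exactly the repeats. For example, give each context and each edit the same number of private shingles. Distinct pairs then have Jaccard similarity at most $1/3$.

**Definition 2 (Rank-$r$ Adapter).** An adapter consists of vectors $a_y,b_x\in\mathbb R^r$. It generates edits from
$$p(y\mid x)\propto\exp\langle a_y,b_x\rangle .$$
The zero adapter is the uniform base model.

This is LoRA on the output layer when the contexts have linearly independent hidden states. Since $b_x$ is arbitrary, our impossibility results hold for any backbone that computes it.

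### 3.2 Concentration, Diversity and the Ceiling

**Definition 3 (LoRA Ceiling).** The elite concentration is $C=\mathbb E_x\,p(E_x\mid x)$. An adapter is *$k$-diverse* if $p(y\mid x)\le1/k$ for all $x,y$. For $1\le k\le V$, the ceiling is
$$C^*(V,r,k)=\inf_{\text{instances}}\ \sup\{C:\text{the adapter has rank }r\text{ and is }k\text{-diverse}\}.$$

Diversity is the per-context form of the quantity bounded in [1, Theorem 7, Part 2].

**Definition 4 (Hard Instance).** An instance is *hard* for rank $r$ if it satisfies the two discrepancy conditions of Lemma 9.

That lemma shows that if $n\ge2r^2V\log V$, independent uniformly random elite sets are hard with probability at least $1-2(2/e)^n$. The instance listing every $\rho V$-subset once is also hard. All bounds below allow the adapter to be chosen with full knowledge of the instance.

## 4 Main Theoretical Results

### 4.1 The Ceiling in Closed Form

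**Theorem 1 (No Adapter Exceeds the Ceiling).** On a hard instance, every $k$-diverse rank-$r$ adapter with $C\ge\rho$ satisfies
$$k\cdot\mathrm{kl}(C\|\rho)\le B+2r\log(1+k/r)+5r .$$

*Proof sketch.* Each $p(\cdot\mid x)$ is a mixture of uniform distributions on sets of top-scoring edits. There are few such sets of each size, so none is much richer in elites than chance allows. Diversity forces the mixture onto large sets. See Appendix A.3.

Define
$$c_\rho(\beta)=\max\{c\in[\rho,1]:\mathrm{kl}(c\|\rho)\le\beta\}.$$

**Theorem 2 (Matching Construction).** Let $V\to\infty$ with $r=o(V)$ and $B/k\to\beta\in(0,\infty)$. Every instance has a $k$-diverse rank-$r$ adapter with $C\ge c_\rho(\beta)-o(1)$. The error term does not depend on the instance or on $n$.

*Proof sketch.* Split the edits randomly into blocks of size about $k/j$, and put each block at one point of the moment curve. Almost every context has $j$ blocks that are unusually rich in elites. A polynomial of degree $2j$ selects them. See Appendix A.4.

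**Corollary 3 (Closed-Form Ceiling).** Under the hypotheses of Theorem 2,
$$C^*(V,r,k)\longrightarrow c_\rho(\beta).$$

*Proof.* We have $B\ge j\log(V/j)$, so $k/r\to\infty$. After division by $k$, the right side of Theorem 1 tends to $\beta$. Theorem 2 gives the reverse inequality. ∎

**Remark 1.** For fixed $j$, ranks $2j$ and $2j+1$ have the same limiting ceiling. Any fixed gain over $\rho$ forces $k=O(r\log(V/r))$, although every context has $\rho V$ elite edits.

### 4.2 Novel Admissions

The next bound assumes no diversity. A collapsed generator simply loses its samples to the filter.

**Theorem 4 (Additive Gain).** On a hard instance, draw $N\ge2$ independent edits per context from any rank-$r$ adapter. The expected number of distinct elite edits, averaged over contexts, is at most
$$\rho N+16D/\rho .$$
If $r\le V^{1-\varepsilon}$ for a fixed $\varepsilon>0$ and $V$ is large, some adapter and some $N$ attain $\rho N+\Omega(D)$.

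*Proof sketch.* The excess of elites is at most linear in the Euclidean norm of the vector of inclusion probabilities. The loss to duplicates is quadratic in that norm. See Appendix A.5.

For $D\ll N\ll V$, the admission rate is thus at most $\rho+o(1)$, which the base model already attains. An unrestricted generator attains $1-o(1)$.

### 4.3 The Plateau of the Loop

We now run the loop of [1, Definition 3]. Fix any finite $R\ge1$, and let $\Theta$ contain the rank-$r$ adapters with all $|\langle a_y,b_x\rangle|\le R$. The static corpus is any set of elite pairs. Each cycle draws $N\ge1$ pairs, adds the new elite ones to the corpus, and selects an adapter in $\Theta$.

**Theorem 5 (Plateau).** On a hard instance, suppose that fine-tuning always returns an adapter whose corpus likelihood is at least that of the base model. From any initial adapter in $\Theta$, almost surely, for all large $t$,
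$$C_t\le\rho+\frac{64\,r\log V}{\rho^2V}.$$
If fine-tuning maximises the likelihood over $\Theta$, then also, for all large $t$,
$$C_t\ge\rho+\frac{\rho(1-\rho)\,r}{2V}.$$

*Proof sketch.* The corpus eventually contains every elite pair once. Any low-rank adapter that fits this corpus as well as the base model is close to the base model in Hellinger distance. See Appendix A.6.

Assumption 2 of [1] requires that projecting a distribution of at least the current mean quality onto the model family never gives less than the current mean quality.

**Corollary 6 (Minimum Rank).** Fix a hard instance and $\varepsilon>0$, and let $R$ be large enough. Then $\Theta$ contains a rank-two adapter with $C\ge1-\varepsilon$. Assumption 2 of [1] can hold at this adapter only if
$$r\ge\frac{(1-\rho-\varepsilon)\rho^2\,V}{64\log V}.$$

**Remark 2.** If $r\log V=o(V)$, the loop started from this adapter falls from $1-\varepsilon$ to $\rho+o(1)$, for every $N$. The monotonicity and convergence to 1 stated in [1, Theorem 3] therefore do not extend to this loop. Its full-support hypothesis, Assumption 1(d), holds here. Its Assumption 1(c) fails, because deduplication makes the corpus uniform on the elite set.

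## 5 Multi-Token Diffs

Let a diff have $L$ tokens, and let the contexts be the pairs $(x,i)$ of a baseline and a position. A diff is valid if its $i$th token lies in $E_{x,i}$ for every $i$. The base model then follows the independent case of the token-error model in [1].

An autoregressive adapter has fixed vectors $a_y\in\mathbb R^r$, and its vector $b$ may depend arbitrarily on the baseline and the whole prefix. Let $v$ be the geometric mean of the valid rates over baselines. Let $H$ be the mean entropy of a diff conditioned on validity.

**Theorem 7 (Shortening the Diff Is Optimal).** On a hard instance, every such adapter satisfies, for all $\lambda\in(\rho,1)$,
$$H\le\frac{\log(1/v)}{\log(1/\lambda)}\log V+L\log\Big(1+\frac{16D}{(\lambda-\rho)^2}\Big).$$
In particular, fix $\alpha\in(0,1]$ and let $V\to\infty$ with $r=V^{o(1)}$. If $H\ge(\alpha-o(1))L\log V$, then $v\le\rho^{(\alpha-o(1))L}$.

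*Proof sketch.* Bound a fractional moment of the next-token distribution on the valid tokens, uniformly in the prefix, and multiply over positions. See Appendix A.7.

An untrained diff of $\alpha L$ tokens has entropy $\alpha L\log(\rho V)$ given validity, and valid rate $\rho^{\alpha L}$. A rank-two adapter can imitate it by emitting one fixed valid token in each remaining position. The advantage $\rho^{(\alpha-1)L}$ in [1, Theorem 5] therefore has the best possible exponent at that entropy.

## 6 Illustrative Case Study

Table 1 evaluates Corollary 3 at $\rho=1/2$, the initial elite mass used for illustration in [1].

**Table 1.** Largest asymptotically attainable diversity, in units of $B=\log\binom V{\lfloor r/2\rfloor}$.

| Elite concentration | 0.60 | 0.75 | 0.90 | 0.95 | $1-o(1)$ |
|---|---|---|---|---|---|
| $k/B$ | 49.7 | 7.64 | 2.72 | 2.02 | 1.44 |

At a given rank, raising the concentration from 75% to 95% costs a factor of about 3.8 in diversity.

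## 7 Discussion and Limitations

**Relation to CE theory.** With an unrestricted family, the uniform distribution on each elite set has concentration 1 and diversity $\rho V$. At low rank these goals conflict. The novelty filter resolves the conflict in favour of diversity, which is why the loop loses almost all of its gain.

**Other decoders.** The upper bounds in Theorems 1 and 4 use only that $p(y\mid x)$ is a non-decreasing function of the score. They also cover temperature scaling and truncation by score.

**Limitations.**

- Here $r$ is the rank of the logit change. Adapters in inner layers can produce a larger rank, up to the width of the output head.
- The results are worst-case statements with a uniform base model and many contexts. Structured elite sets may be much easier, and we do not claim to explain the 73–76% plateau measured in [1].
- The construction uses large logits, and Corollary 3 is asymptotic.
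- Theorem 5 concerns the limit $t\to\infty$, and its two bounds differ by a factor of order $\log V$.

## 8 Conclusion

For rank-$r$ changes of the logits, the LoRA ceiling depends on rank and diversity together. Its worst-case value solves $k\cdot\mathrm{kl}(C^*\|\rho)=\log\binom V{\lfloor r/2\rfloor}$ asymptotically. The same geometry limits novel admissions, the long-run quality of the loop, and the valid rate of long diffs. The ceiling under a norm constraint and the exact order of the plateau remain open.

## Appendix A: Full Proofs

Let $\kappa(c)=\mathrm{kl}(c\|\rho)$ for $c\ge\rho$, and $\kappa(c)=0$ otherwise. This function is convex and non-decreasing. We use three published results.

- **Upper Bound Theorem [14].** The convex hull of $u>r$ points in general position in $\mathbb R^r$ has at most $2\binom uj$ facets.
- **Warren [16].** If $M\ge u$, then $M$ real polynomials of degree at most $d$ in $u$ variables take at most $(4edM/u)^u$ sign vectors with no zero entry.
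- **Hoeffding [20].** For a fixed non-empty $S$, a uniform $\rho V$-subset $E$, and $z>0$,
$$\Pr\big[|S|\,\kappa(|S\cap E|/|S|)\ge z\big]\le e^{-z}.$$
Also, for $m$ independent centred variables with ranges of length 1, the largest partial sum exceeds $t>0$ with probability at most $e^{-2t^2/m}$.

### A.1 Counting Rankings

Call $A=(a_y)$ *generic* if every $r\times r$ determinant with columns of the form $a_y-a_{y'}$ is non-zero, unless it vanishes identically in $A$. Generic configurations are dense, and any $r+1$ of their points are affinely independent.

A *ranking* of $A$ orders $[V]$ by strictly decreasing $\langle a_y,b\rangle$ for some $b$. A *top set* is a non-empty initial segment of a ranking. A vector in $\mathbb R^V$ is *monotone* if it is non-increasing along some ranking.

Given an adapter, perturb $A$ to be generic and perturb its finitely many vectors $b$ to remove ties. Small perturbations preserve all strict score inequalities. Every non-decreasing function of the original scores is then monotone for the perturbed configuration. We always apply the lemmas to that configuration, while keeping the original probabilities.

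**Lemma 8.**

- (a) A generic $A$ has at most $V^{2r}$ rankings.
- (b) As $A$ ranges over generic configurations, its set of rankings takes at most $V^{2r^2V}$ values.
- (c) A generic $A$ has at most $2(2e)^re^B(1+m/r)^r$ top sets of size $m$.

*Proof.* (a) Rankings correspond to regions of $h=\binom V2$ hyperplanes in $\mathbb R^r$. There are at most $\sum_{i\le r}\binom hi\le V^{2r}$ regions.

(b) By Gordan's theorem, an ordering fails to be a ranking exactly when its consecutive differences have a non-trivial non-negative linear dependence. Such a dependence can be chosen on a minimal dependent set. The differences $a_y-a_{y'}$ span $\mathbb R^r$. Hence the determinant signs identify the minimal dependent sets and, by Cramer's rule, the signs of their coefficients. They therefore determine all rankings.

There are at most $V^{2r}$ determinants that do not vanish identically, each of degree $r$ in $rV$ variables. Warren's bound gives at most $(4eV^{2r-1})^{rV}\le V^{2r^2V}$ sign vectors.

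(c) The case $m=V$ is trivial. For a top set $S$ of size $m<V$, consider the cone
$$\{(b,t):\langle a_y,b\rangle\ge t\text{ on }S,\ \ \langle a_y,b\rangle\le t\text{ off }S\}.$$
It is non-zero, and it is pointed because the points affinely span $\mathbb R^r$. An extreme ray gives an oriented hyperplane through exactly $r$ points. The set $S$ consists of all points strictly above it and some of those $r$ points. So there are at most $2^rF$ top sets of size $m$, where $F$ counts oriented hyperplanes through $r$ points with at most $m$ points above.

Retain each point independently with probability $s=r/(m+r)$, and let $u$ be the number retained. A counted hyperplane keeps its $r$ points and loses all points above it with probability at least $s^r(1-s)^m\ge s^re^{-r}$. If $u>r$, each such survivor gives a distinct facet of the retained hull. If $u=r$, there are at most two survivors. Thus
$$Fs^re^{-r}\le2\,\mathbb E\binom uj=2\binom Vjs^j\le2e^B .\qquad∎$$

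### A.2 Hard Instances

Put $\Psi(m)=B+2r\log(1+m/r)+3r$ and $\xi_x=\mathbf 1_{E_x}-\rho\mathbf 1$.

**Lemma 9.** Let $n\ge2r^2V\log V$, and let the elite sets be independent and uniform. With probability at least $1-2(2/e)^n$, every generic $A$ admits numbers $Z_x,Y_x\ge0$ with the following properties.

- **(H1)** $\mathbb E_xZ_x\le4$, and $|S|\,\kappa(|S\cap E_x|/|S|)\le\Psi(|S|)+Z_x$ for every $x$ and every top set $S$.
- **(H2)** $\mathbb E_xY_x\le16D$, and $\langle g,\xi_x\rangle\le\sqrt{Y_x}\,\|g\|_2$ for every $x$ and every monotone $g$.

The same holds for the instance listing every $\rho V$-subset once.

*Proof.* Both conditions depend on $A$ only through its set of rankings. By Lemma 8(b), there are at most $e^n$ cases. Fix one.

*Condition (H1).* Let $Z_x$ be the least admissible non-negative value. Hoeffding's inequality and Lemma 8(c) give, for $z\geq 0$,
$$\Pr[Z_x>z]\le e^{-z}\cdot2(2/e^2)^r\sum_{m\ge1}(1+m/r)^{-r}\le e^{-z},$$
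since the sum is at most $r/(r-1)\le2$. Hence $\mathbb Ee^{Z_x/2}\le2$, and $\Pr[\sum_xZ_x>4n]\le2^ne^{-2n}$. Over all cases, the failure probability is at most $(2/e)^n$.

*Condition (H2).* For a ranking $\pi$ and a vector $\xi$, split the positions into blocks $[2^i,2^{i+1})\cap[V]$ for $0\le i\le\log_2V$. Let $M_i\ge0$ be the largest partial sum of $\xi$ within block $i$, allowing the empty sum. Set $U(\pi,\xi)=\sum_i2^{-i}M_i^2$.

Suppose $g$ is non-negative and non-increasing along $\pi$, with ordered entries $g_{(m)}$. Monotonicity gives $\sum_i2^ig_{(2^i)}^2\le2\|g\|_2^2$. Summation by parts in each block and Cauchy–Schwarz then give
$$\langle g,\xi\rangle\le\sum_ig_{(2^i)}M_i\le\|g\|_2\sqrt{2U(\pi,\xi)} .$$

Let $U_x$ be the maximum of $U(\pi,\pm\xi_x)$ over rankings and signs. For a monotone $g$ of arbitrary sign, apply the last bound to $g^+$ along $\pi$, and to $g^-$ along the reversed ranking with $-\xi_x$. Since $\|g^+\|_2+\|g^-\|_2\le\sqrt2\|g\|_2$, we may take $Y_x=4U_x$.

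Suppose first that edits are elite independently with probability $\rho$. The $M_i$ are then independent, and $\Pr[2^{-i}M_i^2>z]\le e^{-2z}$. Hence $\mathbb Ee^{U(\pi,\pm\xi)}\le2^{1+\log_2V}=2V$.

The event $|E|=\rho V$ has probability at least $1/(V+1)$, since $\rho V$ is the mode. Conditioning on it and summing over rankings and signs gives
$$\mathbb Ee^{U_x}\le4V^{2r+1}(V+1).$$
Over all cases, the probability that $\sum_xU_x>4Dn$ is at most $\big(4e(V+1)V^{1-2r}\big)^n\le10^{-n}$, using $r\ge2$ and $V\ge11$.

For the instance listing all subsets, averages over contexts are expectations over a uniform subset. Jensen's inequality and the two moment bounds give $\mathbb E_xZ_x\le2\log2$ and $\mathbb E_xU_x\le4D$. ∎

By (H2) and Cauchy–Schwarz, any monotone vectors $g_x$ satisfy
$$\mathbb E_x\langle g_x,\xi_x\rangle\le4\sqrt D\,\big(\mathbb E_x\|g_x\|_2^2\big)^{1/2}.\tag{1}$$

### A.3 Proof of Theorem 1

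Fix $x$. List the probabilities along their ranking as $p_{(1)}\ge\dots\ge p_{(V)}$, and put $p_{(V+1)}=0$. Let $S_m$ be the top set of size $m$ in this ranking, and let $w_m=m(p_{(m)}-p_{(m+1)})\ge0$. Then
$$p(\cdot\mid x)=\sum_mw_m\,\mathrm{Unif}(S_m),\qquad\sum_mw_m=1,\qquad\sum_m\frac{w_m}m=p_{(1)}\le\frac1k .$$

The function $\phi(u)=u\Psi(1/u)$ is concave because $\Psi$ is concave. It is also non-negative on $(0,\infty)$, so it is non-decreasing. Convexity of $\kappa$, condition (H1) and Jensen's inequality give
$$\kappa\big(p(E_x\mid x)\big)\le\sum_mw_m\frac{\Psi(m)+Z_x}{m}\le\phi(1/k)+\frac{Z_x}k=\frac{\Psi(k)+Z_x}{k}.$$
Averaging over $x$ and using convexity again yields $k\,\kappa(C)\le\Psi(k)+4$. Finally, $4\le2r$. ∎

### A.4 Proof of Theorem 2

Fix $c\in(\rho,c_\rho(\beta))$. Choose $\rho'\in(0,\rho)$ such that $\gamma=\mathrm{kl}(c\|\rho')/\beta<1$. Put $\ell=\lfloor k/j\rfloor+1$. Since $j\log(V/j)\le B\le j\log(eV/j)$,
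$$\ell=(1+o(1))\,\beta^{-1}\log(V/j)\to\infty .$$
Form $M=\lfloor V/\ell\rfloor$ disjoint blocks of size $\ell$, and give any leftover edits the label $M+1$. Call a full block *rich* for a set if at least $c\ell$ of its edits lie in that set.

*Most contexts have $j$ rich blocks.* Include each edit in a set $E'$ independently with probability $\rho'$. Use the standard bound
$$\Pr[\mathrm{Bin}(\ell,\rho')=i]\ge\frac{e^{-\ell\,\mathrm{kl}(i/\ell\|\rho')}}{\ell+1}$$
with $i=\lceil c\ell\rceil$. Each block is rich with probability at least $(V/j)^{-\gamma-o(1)}$. The number of rich blocks is binomial with mean at least $j(V/j)^{1-\gamma-o(1)}$. By Chebyshev's inequality, it is at least $j$ with probability $1-o(1)$.

With probability $1-o(1)$ we also have $|E'|\le\rho V$. In that case, adding uniformly random edits extends $E'$ to a uniform $\rho V$-subset. So a uniform $\rho V$-subset has $j$ rich blocks with probability $1-\eta$, where $\eta=o(1)$.

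A uniformly random relabelling of the edits makes each fixed $E_x$ uniform. By averaging, some relabelling gives $j$ rich blocks to at least a fraction $1-\eta$ of the contexts. For those contexts, let $J_x$ index $j$ rich blocks. For the others, let it index any $j$ full blocks.

*The adapter.* For an edit with block label $i$, set $a_y=(i,i^2,\dots,i^{2j})$, padded with a zero if $r$ is odd. For $\Lambda>0$, let $b_x$ list the non-constant coefficients of
$$z\mapsto-\Lambda\prod_{s\in J_x}(z-s)^2 .$$
The omitted constant does not affect the softmax. Exactly the $j\ell>k$ edits in the selected blocks share the highest score, so the adapter is $k$-diverse. As $\Lambda\to\infty$, it tends to the uniform distribution on those edits. The supremum of $C$ is therefore at least $(1-\eta)c$. Let $c\uparrow c_\rho(\beta)$. ∎

### A.5 Proof of Theorem 4

Edit $y$ appears with probability $f_x(y)=1-(1-p(y\mid x))^N$, and $f_x$ is monotone. As a function of $f$, the quantity $Np=N(1-(1-f)^{1/N})$ has derivative
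$$(1-f)^{-(1-1/N)}\ge(1-f)^{-1/2}\ge1+f/2 .$$
Thus $Np\ge f+f^2/4$, and $\sum_yf_x(y)\le N-\|f_x\|_2^2/4$. With $G^2=\mathbb E_x\|f_x\|_2^2$, inequality (1) gives
$$\mathbb E_x\sum_{y\in E_x}f_x(y)\le\rho N-\frac\rho4G^2+4\sqrt D\,G\le\rho N+\frac{16D}\rho .$$

For tightness, apply Theorem 2 with $k=B/\log(1/\rho)$, so that $C\to1$. Take $N=\lfloor(1-\rho)k\rfloor$. Then $f\ge Np(1-Np/2)\ge Np(1+\rho)/2$. The excess over $\rho N$ is at least $\big((1-\rho)/2-o(1)\big)N$. This is $\Omega(D)$ when $r\le V^{1-\varepsilon}$. ∎

### A.6 Proofs of Theorem 5 and Corollary 6

Each draw produces any given pair with conditional probability at least $e^{-2R}/(nV)$. Almost surely, the corpus therefore equals the set of all elite pairs from some cycle onwards. Consider an adapter fitted to that corpus.

*Upper bound.* The vector $g_x(y)=\sqrt{Vp(y\mid x)}-1$ is monotone. Normalisation gives $2\sum_yg_x(y)=-\|g_x\|_2^2$, so
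$$2\sum_{y\in E_x}g_x(y)=2\langle g_x,\xi_x\rangle-\rho\|g_x\|_2^2 .$$
Put $G^2=\mathbb E_x\|g_x\|_2^2$. The likelihood hypothesis, the inequality $\log(1+g)\le g$, and (1) give
$$0\le\mathbb E_x\sum_{y\in E_x}\log\big(Vp(y\mid x)\big)\le2\,\mathbb E_x\sum_{y\in E_x}g_x(y)\le8\sqrt D\,G-\rho G^2 .$$
Hence $G\le8\sqrt D/\rho$, and
$$V(C-\rho)=\mathbb E_x\sum_{y\in E_x}\big(2g_x(y)+g_x(y)^2\big)\le8\sqrt D\,G+(1-\rho)G^2\le\frac{64D}{\rho^2}.$$

*Lower bound.* A maximiser exists because the admissible score matrices form a compact set. By averaging, some set $T$ of $r$ edits has $\mathbb E_x|T\setminus E_x|\ge(1-\rho)r$. Give score $-1$ to the pairs with $y\in T\setminus E_x$, and score 0 to all others. This matrix has at most $r$ non-zero columns, so it is admissible. Every elite pair then has
$$\log\big(Vp(y\mid x)\big)=-\log\Big(1-\frac{(1-e^{-1})|T\setminus E_x|}V\Big)\ge\frac{|T\setminus E_x|}{2V}.$$
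For the maximiser, the mean $\Gamma$ of $\log(Vp)$ over elite pairs is therefore at least $(1-\rho)r/(2V)$. The mean of $Vp$ over those pairs is $C/\rho$. Jensen's inequality gives $C\ge\rho e^\Gamma\ge\rho(1+\Gamma)$. ∎

*Corollary 6.* Choose $y_x\in E_x$, and set $a_y=(y,y^2)$ and $b_x=\Lambda(2y_x,-1)$. The score is uniquely maximised at $y_x$, so $C\ge1-\varepsilon$ for large $\Lambda$. This adapter lies in $\Theta$ for large $R$.

The uniform distribution on elite pairs has mean quality 1. Its KL projection onto the model family is the maximum-likelihood adapter for the complete corpus. Assumption 2 thus requires $1-\varepsilon\le\rho+64D/(\rho^2V)$, which rearranges to the claim. ∎

### A.7 Proof of Theorem 7

Put $\sigma=\log(1/\lambda)/\log V$. It lies in $(0,1)$ because $1/V\le\rho<\lambda<1$.

Fix a context $(x,i)$ and a prefix, and let $K=K_{x,i}=\lfloor Y_{x,i}/(\lambda-\rho)^2\rfloor$. Applying (H2) to the indicator of a top set $S$ of size $m>K$ gives
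$$|S\cap E_{x,i}|\le\rho m+\sqrt{mY_{x,i}}\le\lambda m .$$
Set $c_m=1$ for $m\le K$, and $c_m=\lambda$ otherwise. Along any ranking, the number of valid tokens among the first $m$ is then at most $c_1+\dots+c_m$. For the next-token distribution $p$, summation by parts and Hölder's inequality give
$$\sum_{y\in E_{x,i}}p(y)^{1-\sigma}\le\sum_mc_m\,p_{(m)}^{1-\sigma}\le\big(K+V\lambda^{1/\sigma}\big)^\sigma=(K+1)^\sigma .$$

This bound does not depend on the prefix. Let $P_x$ be the law of the whole diff. Summing from the last position to the first yields
$$\sum_{\mathbf y\text{ valid}}P_x(\mathbf y)^{1-\sigma}\le\prod_{i=1}^L(K_{x,i}+1)^\sigma .$$

Let $v_x$ be the valid rate, and let $Q_x$ be $P_x$ conditioned on validity. By Jensen's inequality,
$$\sigma H(Q_x)\le\log\sum_{\mathbf y}Q_x(\mathbf y)^{1-\sigma}\le(1-\sigma)\log\frac1{v_x}+\sigma\sum_{i=1}^L\log(K_{x,i}+1).$$
Divide by $\sigma$ and average over baselines. The mean of $K_{x,i}$ over contexts is at most $16D/(\lambda-\rho)^2$, so concavity of the logarithm gives the stated inequality.

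For the last claim, take $\lambda=\rho+1/\log V$. The second term of the inequality is then $o(L\log V)$. ∎
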